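\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{remark}{\sc Remark}[section]
\def\cqfd{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Estimating the common link between two panels:\\ efficiency and rates faster than root-$N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two panels of size $N$ are observed at $n$ dates, and one unknown increasing function links their distributions at every date. We determine how accurately this link can be estimated at a point. For fixed $n$ the efficient variance is the Green function of a Sturm--Liouville operator, and a rank estimator attains it without any smoothness assumption. An error $o_P(N^{-1/2})$ is achievable, in the local minimax sense, exactly where a Fisher information is locally infinite. When the density ratios between dates have exact H\"older exponent $\alpha$, the minimax rate is $n^{-1/2}N^{-(\alpha+2)/(4\alpha+2)}$ for $1/4<\alpha<1$ and $(n^2N^3)^{-1/(4\alpha+3)}$ for $0<\alpha<1/4$. Both rates are faster than the parametric one, although the link is arbitrary and all distributions are unknown.

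\textbf{keywords} nonparametric estimation, panel data, ranks, efficiency, minimax rate
\end{abstract}

\section{Introduction}

Two populations followed over time are often compared through the transformation that carries one distribution onto the other. Let $(X_{i,t})$ and $(Y_{i,t})$, $1\le i\le N$, $1\le t\le n$, be panels with distribution functions $F_t$ and $G_t$ at date $t$. Boutahar, Ghattas and Pommeret \cite{bgp} proposed a test of the hypothesis that $h_t=F_t^{-1}\circ G_t$ equals the same function $h$ at all dates. They present the test as a preliminary to the estimation of $h$, which they do not study.

At a single date, the empirical quantile--quantile map $\widehat h_t$ converges at rate $N^{-1/2}$ (see \cite{dok,bgp}). With dates and groups interchanged, the hypothesis is the changes-in-changes model of \cite{ai}. Efficient estimators of treatment effects are known there for one control group (see \cite{ai,st}), and \cite{ai} treats several groups by an optimal linear combination of two-group estimators. A common map perturbed by random deformations is estimated in \cite{gp}, at a cube-root rate in the number of pairs. Rates faster than $N^{-1/2}$ are known for a \emph{scalar} shift, either of a known rough template (see \cite{ih,az}) or between two noisy Brownian motions (see \cite{koi}).

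In this paper we ask whether the variation of $G_t$ over time, which is a nuisance for the test, helps to estimate $h$. It does. Sort each panel by value and record only the date of each observation. The two sequences of dates have the same law, and their local features are landmarks by which the panels can be aligned. We prove two results.

First, for fixed $n$, we compute the efficiency bound and attain it. For positive continuous densities, averaging the $\widehat h_t(x)$ is inefficient at all points but at most one, whatever the weights, unless $G_t$ does not depend on $t$. The bound can be zero, and we characterize the points where this happens. Second, we find the minimax rate in $n$ and $N$ when the density ratios are rough. For fixed $n$ its exponent ranges over the whole interval between $1/2$ and $1$. To our knowledge neither the bound nor these rates have been obtained before.

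Section 2 treats efficiency and Section 3 treats rates. Section 4 evaluates the bound in two examples, and Section 5 lists what remains open.

\section{The efficient estimator}

Write $\bar F=n^{-1}\sum_tF_t$ and $\bar G=n^{-1}\sum_tG_t$. Let $\widehat F$ and $\widehat G$ be the empirical distribution functions of the two panels, each pooled over all dates. Fix a point $x$ and put $d=\lceil\log N\rceil$. For $t\le n$ and $1\le k\le d$, define the rank statistics
\[
T_{tk}=\frac1{nN}\sum_{i=1}^N\left(\widehat G(Y_{i,t})^k-\widehat F(X_{i,t})^k\right).
\]
We use them as control variates. Attach to each observation $Y_{i,r}$ the response $\mathbf 1_{\{Y_{i,r}\le x\}}$ and the $nd$ regressors
\[
\mathbf 1_{\{r=t\}}\widehat G(Y_{i,r})^k+\frac k{nN}\sum_{j=1}^N\widehat G(Y_{j,t})^{k-1}\mathbf 1_{\{Y_{j,t}\ge Y_{i,r}\}}.
\]
Center the response and the regressors within each date $r$. Let $\widehat c\in\R^{nd}$ minimize the mean squared residual plus $|c|^2/d$. The estimator is
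\[
\widehat h(x)=\widehat F^{-1}\left(\widehat G(x)-\widehat c^{\top}T\right),
\]
where the argument is truncated to $[1/(nN),1]$. Our assumptions are the following.
\begin{itemize}
\item Assumption 1. The $2nN$ observations are independent.
\item Assumption 2. $\bar G$ is a homeomorphism from an open interval $\mathcal Y\ni x$ onto $(0,1)$. There is an increasing homeomorphism $h$ from $\mathcal Y$ onto an interval $\mathcal X$ such that $F_t\circ h=G_t$ for all $t$.
\end{itemize}
Put $u_0=\bar G(x)$. The error of an estimator $h^*$ is measured on the quantile scale:
\[
e(h^*)=\bar F(h^*(x))-\bar F(h(x))=\bar F(h^*(x))-u_0 .
\]
\begin{remark}
If the densities of the $F_t$ are at least $\gamma_1>0$ on $\mathcal X$, as in \cite{bgp}, then $|h^*(x)-h(x)|\le|e(h^*)|/\gamma_1$ for estimators with values in $\mathcal X$.
\end{remark}

The distribution functions $P_t=G_t\circ\bar G^{-1}=F_t\circ\bar F^{-1}$ average to the identity. Hence they have densities $p_t$ with $n^{-1}\sum_tp_t=1$. Let $\Omega$ be the open set of points of $(0,1)$ near which every $\sqrt{p_t}$ belongs to the Sobolev space $W^{1,2}$. On $\Omega$ put
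\[
V=\frac4n\sum_{t=1}^n\left((\sqrt{p_t})'\right)^2 .
\]
This is the Fisher information that the date of an observation carries about its pooled quantile. Define
\[
\mathcal E(\xi)=\int_\Omega(\xi'^2+V\xi^2),\qquad
\Gamma(u)=\sup\{\xi(u)^2:\ \xi\in C_c^\infty(\Omega),\ \mathcal E(\xi)\le1\}.
\]
Thus $\Gamma$ is the diagonal of the Dirichlet Green function of $-d^2/du^2+V$ on $\Omega$, and $\Gamma(u)=0$ if and only if $u\notin\Omega$.

For $\xi\in C_c^\infty(\Omega)$ and small $\theta$, let $\gamma_\theta(u)=u+\theta\xi(u)$. The submodel
\begin{equation}\label{sub}
G_t^\theta=P_t\circ\gamma_\theta\circ\bar G,\qquad F_t^\theta=P_t\circ\gamma_{-\theta}\circ\bar F
\end{equation}
satisfies Assumption 2. Under $\theta$, errors are computed with these distributions.

\begin{theorem}\label{th1}
Let Assumptions 1--2 hold, with $n$ fixed and $N\to\infty$.

(i) $\sqrt{nN/2}\,e(\widehat h)$ converges in distribution to $\mathcal N(0,\Gamma(u_0))$. The same holds along (\ref{sub}) for $\theta=O(N^{-1/2})$.

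(ii) Let $w$ be a bounded, continuous, nondecreasing function of the absolute value. For any sequence of estimators $h^*$,
\[
\sup_{\xi,\,c>0}\ \liminf_{N\to\infty}\sup_{|\theta|\le c/\sqrt N}\E_\theta\, w\!\left(\sqrt{nN/2}\,e(h^*)\right)\ \ge\ \int w\,d\mathcal N(0,\Gamma(u_0)).
\]

(iii) If the $p_t$ are positive and continuous on $(0,1)$ and not all equal, then for all $u\in(0,1)$, with at most one exception,
\[
\Gamma(u)<\Gamma_{\rm av}(u):=\left(\frac1n\sum_{t=1}^n\frac{p_t(u)^2}{P_t(u)(1-P_t(u))}\right)^{-1}.
\]
\end{theorem}

\begin{remark}
For positive continuous densities, Lemma 2.1 of \cite{bgp} shows that $\Gamma_{\rm av}(u_0)$ is the asymptotic variance of the best weighted average of the $\widehat h_t(x)$, normalized as in (i). The pooled estimator $\widehat F^{-1}\circ\widehat G$ has variance $n^{-1}\sum_tP_t(u_0)(1-P_t(u_0))\ge\Gamma_{\rm av}(u_0)$.
\end{remark}

\begin{remark}
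Sturm--Liouville equations are known to govern efficiency in transformation models with a parametric core (see \cite{bkrw,dab}). Here the $P_t$ are unknown and unrestricted. The regularization of infinitely many moment conditions follows the idea of \cite{cf}.
\end{remark}

The proof rests on two lemmas. Let $\mathcal H$ be the space of $a=(a_1,\dots,a_n)$, with $a_t\in L^2(P_t)$ centered, under the inner product $\langle a,a'\rangle=n^{-1}\sum_t\int a_ta_t'\,dP_t$. For $a\in\mathcal H$ write
\[
\Delta_t(u)=\int_0^ua_t\,dP_t,\qquad \xi_a=\frac1n\sum_t\Delta_t,
\]
\[
Z(a)=\frac1{nN}\sum_{i,t}\left(a_t(\bar G(Y_{i,t}))-a_t(\bar F(X_{i,t}))\right).
\]
Then $\E Z(a)^2=2\|a\|^2/(nN)$. Define $\iota,\phi^{tk}\in\mathcal H$ by centering the functions
\[
\iota_r(u)=\mathbf 1_{\{u\le u_0\}},\qquad
\phi^{tk}_r(u)=\mathbf 1_{\{r=t\}}u^k+\frac kn\int_u^1v^{k-1}dP_t(v).
\]
Note that $\langle\iota,a\rangle=\xi_a(u_0)$. Let $\mathcal V$ be the orthogonal complement of $\{\phi^{tk}:t\le n,\ k\ge1\}$, and let $\Pi$ be the projection onto $\mathcal V$.

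\begin{lemma}\label{l1}
We have $\mathcal V=\{a:\Delta_t=\xi_ap_t\text{ a.e. for all }t\}$ and $\|\Pi\iota\|^2=\Gamma(u_0)$.
\end{lemma}
\paragraph{Proof} Integration by parts gives
\[
\langle\phi^{tk},a\rangle=\frac kn\int_0^1v^{k-1}(\xi_ap_t-\Delta_t)\,dv .
\]
The first claim follows from the density of polynomials.

For $\xi\in C_c^\infty(\Omega)$ put $a_t^\xi=(\xi p_t)'/p_t$ on $\{p_t>0\}$. Then $a^\xi\in\mathcal V$ and $\xi_{a^\xi}=\xi$. On $\Omega$ we have $\sum_tp_t'=0$, and $(\sqrt{p_t})'=0$ a.e. where $p_t=0$. Therefore
\begin{equation}\label{en}
\|a^\xi\|^2=\frac1n\sum_t\int_\Omega\left(\xi'\sqrt{p_t}+2\xi(\sqrt{p_t})'\right)^2=\mathcal E(\xi).
\end{equation}
Since $\xi(u_0)=\langle\Pi\iota,a^\xi\rangle$, we get $\Gamma(u_0)\le\|\Pi\iota\|^2$.

Conversely, let $a\in\mathcal V$ and $\xi=\xi_a$. As $p_t\le n$, the functions $\Delta_t$ and $\xi$ belong to $W_0^{1,2}(0,1)$. On the open set $\{\xi\ne0\}$, $p_t=\Delta_t/\xi$ is locally in $W^{1,2}$ and $\xi p_t'=p_t(a_t-\xi')$. So for $\epsilon>0$ the derivative of $\sqrt{p_t+\epsilon}$ is dominated there by $\sqrt{p_t}\,|a_t-\xi'|/|\xi|$, which is locally square integrable. Letting $\epsilon\to0$ shows that $\{\xi\ne0\}\subset\Omega$. The computation (\ref{en}) on this set gives $\mathcal E(\xi)\le\|a\|^2$.

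The truncation ${\rm sign}(\xi)(|\xi|-\epsilon)_+$ has compact support in $\Omega$ and no larger energy. Its mollifications converge uniformly and in energy, because $V$ is locally integrable on $\Omega$. Hence $\xi_a(u_0)^2\le\Gamma(u_0)\|a\|^2$. For $a=\Pi\iota$ we have $\xi_a(u_0)=\|a\|^2$, which gives the reverse inequality. \cqfd

\begin{lemma}\label{l2}
We have $e(\widehat h)=Z(\Pi\iota)+o_P(N^{-1/2})$.
\end{lemma}
\paragraph{Proof} By equivariance we may assume $F_t=G_t=P_t$ and $x=u_0$. Let $\widehat P_t$ be the empirical distribution function of the $Y_{i,t}$, so that $\sup|\widehat P_t-P_t|=O_P(N^{-1/2})$. Uniformly in $k\le d$, Taylor's formula gives
\begin{eqnarray*}
\int\widehat G^k\,d\widehat P_t&=&\int u^kd\widehat P_t+k\int u^{k-1}(\widehat G(u)-u)\,dP_t\\
&&+\,k\int u^{k-1}(\widehat G(u)-u)\,d(\widehat P_t-P_t)+O_P(d^2/N).
\end{eqnarray*}
The third term is a double average of kernels bounded by $2d$ and centered in each argument, so its $L^2$ norm is $O(d/N)$. Subtracting the same expansion for $X$ yields
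\[
\max_{t,\,k\le d}|T_{tk}-Z(\phi^{tk})|=O_P(d^2/N).
\]
Let $c\in\R^{nd}$ minimize $\|\iota-\sum c_{tk}\phi^{tk}\|^2+|c|^2/d$, so that $|c|^2\le d$. The $\phi_r^{tk}$ have uniformly bounded supremum norm and variation, and the regressors approximate them within $O_P(d^2N^{-1/2})$. The entries of the empirical and theoretical normal equations therefore differ by $O_P(d^2N^{-1/2})$, uniformly. Both matrices have inverses of norm at most $d$. It follows that $|\widehat c-c|=O_P(d^5N^{-1/2})$ and
\[
\widehat c^{\top}T=Z\Big(\sum c_{tk}\phi^{tk}\Big)+O_P(d^6/N).
\]
Comparison with any fixed, finitely supported coefficient vector shows that $\|\iota-\sum c_{tk}\phi^{tk}\|\to\|\Pi\iota\|$. Hence $\sum c_{tk}\phi^{tk}\to\iota-\Pi\iota$ in $\mathcal H$, and $\widehat c^{\top}T=Z(\iota-\Pi\iota)+o_P(N^{-1/2})$.

Finally, asymptotic equicontinuity of the empirical process gives $\widehat F^{-1}(v)=v-(\widehat F(u_0)-u_0)+o_P(N^{-1/2})$ whenever $v\to u_0$ in probability. Thus $e(\widehat h)=Z(\iota)-\widehat c^{\top}T+o_P(N^{-1/2})$. \cqfd

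\paragraph{Proof of Theorem \ref{th1}} For $\theta=0$, (i) follows from the two lemmas and the central limit theorem.

Since $\sqrt{p_t}\in W^{1,2}$ near the support of $\xi$, the map $\theta\mapsto\sqrt{(p_t\circ\gamma_\theta)\gamma_\theta'}$ is differentiable in $L^2$ at $0$, with derivative $a_t^\xi\sqrt{p_t}/2$. So (\ref{sub}) is differentiable in quadratic mean. Its scores are $a^\xi$ for $Y$ and $-a^\xi$ for $X$, and its information per index $i$ is $I=2n\mathcal E(\xi)$. Under $\theta$,
\[
e(h^*)=(1+O(\theta))\left(\bar F(h^*(x))-\kappa(\theta)\right),\qquad\kappa(\theta)=\gamma_{-\theta}^{-1}(\gamma_\theta(u_0)),
\]
and $\kappa'(0)=2\xi(u_0)$. By Le Cam's third lemma, $Z(\Pi\iota)$ is asymptotically shifted by $2\theta\langle\Pi\iota,a^\xi\rangle=\theta\kappa'(0)$. This completes (i).

The local asymptotic minimax theorem (\cite{vdv}, Theorem 8.11) bounds the local risk of any estimator of $\kappa(\theta)$, at scale $\sqrt N$, from below by the risk of $\mathcal N(0,\kappa'(0)^2/I)$. At scale $\sqrt{nN/2}$ this variance becomes $\xi(u_0)^2/\mathcal E(\xi)$. Taking the supremum over $\xi$ proves (ii).

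For (iii), take $a=\Pi\iota$ and $\xi=\xi_a$. By continuity $\Delta_t=\xi p_t$ on all of $(0,1)$, and the Cauchy--Schwarz inequality gives
\[
\xi(u_0)^2p_t(u_0)^2\le P_t(u_0)(1-P_t(u_0))\int a_t^2\,dP_t .
\]
Since $\xi(u_0)=\|a\|^2=\Gamma(u_0)$, we obtain $\Gamma(u_0)\le\Gamma_{\rm av}(u_0)$. Equality forces each $a_t$ to be a positive multiple of $\iota_t$. The identity $\Delta_t=\xi p_t$ then shows that the functions $p_t/P_t$ are proportional to one another on $(0,u_0)$, and that the functions $p_t/(1-P_t)$ are proportional on $(u_0,1)$.

Suppose that equality holds at two points $u_0<u_1$. Both proportionalities hold between them, so the odds $O_t=P_t/(1-P_t)$ satisfy $O_t=cO_r$ there. The ratio of $p_t/(1-P_t)$ to $p_r/(1-P_r)$ is then $c(1+O_r)/(1+cO_r)$, which is constant only if $c=1$. Thus $P_t=P_r$ on $(u_0,u_1)$ and both constants of proportionality equal $1$. Integrating gives $P_t=P_r$ on $(0,1)$ for all $t,r$, a contradiction. \cqfd

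\section{The alignment estimator}

When $u_0\notin\Omega$, Theorem \ref{th1} gives an error $o_P(N^{-1/2})$ but no rate. We now find the rate when $p=(p_1,\dots,p_n)$ is rough, and we allow $n$ to grow. In this section $\langle v,v'\rangle=n^{-1}\sum_tv_tv_t'$ and $\|v\|^2=\langle v,v\rangle$ on $\R^n$. Fix $0<\alpha<1$ and $K\ge2$. Constants $c,C$ depend only on $\alpha$ and $K$.
\begin{itemize}
\item Assumption 3. We have $p_t\le K$ and $1/K\le u_0\le1-1/K$. For every interval $I\subset[0,1]$,
\[
K^{-1}|I|^\alpha\le\sup_{u,v\in I}\|p(u)-p(v)\|\le K|I|^\alpha .
\]
\item Assumption 4. $N\to\infty$, $n\ge2$ and $\log n=o(N)$.
\end{itemize}
\begin{remark}
Assumption 3 puts no restriction on $h$. It is satisfied by series of Weierstrass type such as (\ref{q}) below. Assumption 4 covers fixed $n$ and the regime $n=o(N)$ of \cite{bgp}.
\end{remark}

Put $s_c=N^{-1/(2\alpha+1)}$ and define
\[
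\begin{array}{lll}
\rho=n^{-1/2}N^{-(\alpha+2)/(4\alpha+2)},& s_*=s_c,&\text{if }\alpha\ge1/4,\\[3pt]
\rho=(n^2N^3)^{-1/(4\alpha+3)},& s_*=\rho,&\text{if }\alpha<1/4 .
\end{array}
\]
With $L=nN\rho^2$, we have in both cases
\begin{equation}\label{rel}
n^2N^3\rho^4=s_*^{1-4\alpha},\qquad\rho\le s_*\le\min(s_c,L),\qquad L\to0,\qquad nN\rho\to\infty .
\end{equation}

The estimator uses three samples. Sample $0$ comes from one half of the subjects of the $X$ panel, and samples $1$ and $2$ come from the two halves of the $Y$ panel. In each of them, keep at each date an independent Poisson number of observations with mean $N/4$. Put $m=nN/4$.

Sort each sample by value. Set $W_i^j=n\mathbf e_t$ if the $i$th smallest observation of sample $j$ has date $t$, where $(\mathbf e_t)$ is the canonical basis of $\R^n$. Let $r_1,r_2$ count the observations of samples $1,2$ that are at most $x$. We look for the number $r_0$ of observations of sample $0$ that are at most $h(x)$. For integers $b$ and $\ell$ define
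\[
M^j(r)=\frac1b\sum_{i=1}^bW^j_{r+i},\qquad A^j(r)=\frac1b\sum_{i=0}^{b-1}M^j(r+i),
\]
$B^j(r)=M^j(r+b)-M^j(r)$, and
\[
\Psi(r)=\frac1\ell\sum_{k=b}^{b+\ell-1}\left\langle A^0(r+k)-A^1(r_1+k),\,B^2(r_2+k)\right\rangle .
\]
Since $B^j/b$ is the discrete derivative of $A^j$, the sign of $\Psi(r)$ estimates that of $r-r_0$.

Let $J=\lceil(5K^2)^{1/\alpha}\rceil$ and $C_0=32J^2K^2$. Let $\eta$ decrease through the powers of two in $[m\rho,m^{2/3}]$. Start with $r$ equal to the multiple of the largest $\eta$ that is nearest to $r_1$. For each $\eta$, set
\[
b=\lceil\max(C_0\eta,ms_*)\rceil,\qquad\ell=\lceil\max(m^2\rho^2,C_0b)\rceil,
\]
and twice replace $r$ by $r-\eta\,{\rm sign}\,\Psi(r)$. The estimator $\widetilde h(x)$ is the observation of sample $0$ whose rank is the final $r$. If a Poisson number or a rank is out of range, $\widetilde h(x)$ is arbitrary.

\begin{theorem}\label{th2}
Let Assumption 4 hold, and take suprema over all models satisfying Assumptions 1--3.

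(i) For every $\lambda\ge1$, $\ \limsup_N\sup\Prob(|e(\widetilde h)|>\lambda\rho)\le C\lambda^{-\alpha}$.

(ii) If $K$ exceeds a constant $K_0(\alpha)$ and $\alpha\ne1/4$, then
\[
\liminf_N\ \inf_{h^*}\ \sup\Prob(|e(h^*)|\ge c\rho)\ge1/4 .
\]
For $\alpha=1/4$ the same holds with $\rho/\log(nN)$ in place of $\rho$.
\end{theorem}

\begin{remark}
For $\alpha=1/2$ the rate is $n^{-1/2}N^{-5/8}$. The proof of (ii) uses only densities on $(0,1)$ lying between $1/2$ and $2$. On that subclass the theorem also holds for the loss $|h^*(x)-h(x)|$.
\end{remark}

\begin{remark}
For fixed $n$ the theorem remains true, with constants depending on $n$, for independent subjects with arbitrary serial dependence and pairing. It suffices to use disjoint groups of subjects for the $3n$ combinations of sample and date.
\end{remark}

\begin{remark}
Alignment by correlating block sums is used for deletion channels in \cite{hppz}. Priors with random signs, and a change of regime at smoothness $1/4$, are familiar from quadratic functionals (see \cite{br}).
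\end{remark}

Three lemmas prepare the proof. In the first two we fix $\eta$ and put $s=b/m$. We have $4\eta<b\le\ell\le b^2$. By (\ref{rel}), $\ell=o(m)$ uniformly in $\eta$, so all the intervals used below lie in $[0,1]$ for large $N$. Define
\[
M_k^\circ=\frac1s\int_{u_0+k/m}^{u_0+k/m+s}p(u)\,du,\qquad A_k^\circ=\frac1b\sum_{i=0}^{b-1}M_{k+i}^\circ,\qquad B_k^\circ=M_{k+b}^\circ-M_k^\circ,
\]
and $\psi(z)=\ell^{-1}\sum_{k=b}^{b+\ell-1}\langle A^\circ_{k+z}-A_k^\circ,B_k^\circ\rangle$.

\begin{lemma}\label{l3}
For integers $|z|\le4\eta$ we have ${\rm sign}(z)\,\psi(z)\ge s^{2\alpha}|z|/(4J^2b)$.
\end{lemma}
\paragraph{Proof} The H\"older bound gives $\|M^\circ_{k+1}-M^\circ_k\|\le Ks^\alpha/b$. Hence $\|B_k^\circ\|\le Ks^\alpha$ and $\|B^\circ_{k+1}-B^\circ_k\|\le2Ks^\alpha/b$. Since $A^\circ_{k+1}-A_k^\circ=B_k^\circ/b$,
\begin{equation}\label{tay}
\|A^\circ_{k+z}-A_k^\circ-zB_k^\circ/b\|\le2Ks^\alpha z^2/b^2 .
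\end{equation}
Next, $A_k^\circ$ is within $2Ks^\alpha$ of $p(u)$ when $0\le u-u_0-k/m\le1/m$. Apply the lower bound of Assumption 3 to an interval of length $Js$. For any $Jb$ consecutive indices this gives
\[
\frac1b\sum_k\|B_k^\circ\|\ge K^{-1}(Js)^\alpha-4Ks^\alpha\ge s^\alpha .
\]
As $\ell\ge Jb$, the Cauchy--Schwarz inequality yields $\ell^{-1}\sum_{k=b}^{b+\ell-1}\|B_k^\circ\|^2\ge s^{2\alpha}/(2J^2)$. We conclude by (\ref{tay}) and $|z|/b\le1/(8J^2K^2)$. \cqfd

On the quantile scale, the three samples are independent Poisson processes of intensity $m$ on $(0,1)$. Given the positions, the marks $W$ are independent, with mean $p(u)$ at position $u$. Extend $p$ by a constant beyond $1$, and extend the processes to $(0,\infty)$. With probability tending to one, uniformly over the models, no Poisson number is out of range and no added point is used. We therefore work with the extended processes.

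\begin{lemma}\label{l4}
For integers $|z|\le4\eta$, the variable $\Psi(r_0+z)$ is independent of $r_0$, and
\[
\E\left(\Psi(r_0+z)-\psi(z)\right)^2\le C\left(\frac{s^{4\alpha}\ell}{b^2}+\frac{s^{2\alpha}}\ell+\frac n{\ell b}\right).
\]
\end{lemma}
\paragraph{Proof} As $b+z>0$, the statistic involves only points to the right of $u_0$. This gives the independence.

In one of the processes, let $U_1<U_2<\cdots$ be these points, and let $\nu(v)$ count those in $(u_0,v]$. For $1\le k\le4\ell$ put $\bar M_k=b^{-1}\sum_{i=1}^bp(U_{k+i})$, $v=u_0+k/m$ and $v'=v+s$. Then
\[
b(\bar M_k-M_k^\circ)=\left[\sum_{v<U_i\le v'}(p(U_i)-p(v))-m\int_v^{v'}(p(u)-p(v))\,du\right]+R .
\]
The bracket has second moment at most $bK^2s^{2\alpha}$. The remainder is a signed sum of terms $p(U_i)-p(v)$, with $i$ between $k$ and $\nu(v)$ or between $k+b$ and $\nu(v')$. Thus $\|R\|\le Ks^\alpha S(1+S'/b)^\alpha$, where
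\[
S=|\nu(v)-k|+|\nu(v')-k-b|,\qquad S'=m|U_k-v|+m|U_{k+b}-v'| .
\]
Poisson and gamma moments bound the $L^4$ norms of $S$ and $S'$ by $C\sqrt\ell\le Cb$. Therefore
\begin{equation}\label{pos}
\E\|\bar M_k-M_k^\circ\|^2\le Cs^{2\alpha}\ell/b^2 .
\end{equation}

Let $\bar D_k$ and $\bar B_k$ be the conditional means, given all positions, of the two factors in the $k$th term of $\Psi(r_0+z)$. They are independent. By (\ref{pos}) they lie within $Cs^\alpha\sqrt\ell/b$ in $L^2$ of $A^\circ_{k+z}-A_k^\circ$ and $B_k^\circ$ respectively. In particular their $L^2$ norms are at most $Cs^\alpha$. So the conditional mean $\ell^{-1}\sum_k\langle\bar D_k,\bar B_k\rangle$ of $\Psi(r_0+z)$ is within $Cs^{2\alpha}\sqrt\ell/b$ of $\psi(z)$ in $L^2$. This is the first term of the bound.

Given the positions, a centered mark $\zeta$ satisfies $\E\langle\zeta,y\rangle^2\le K\|y\|^2$ for $y\in\R^n$, and $\E\|\zeta\|^2\le n$. Two distinct centered marks thus satisfy $\E\langle\zeta,\zeta'\rangle^2\le Kn$. Both $A^j$ and $B^j$ are moving sums with at most $2b$ weights, each bounded by $1/b$. By Young's inequality, the part of $\Psi$ that is linear in the centered marks has conditional variance at most $C\ell^{-2}\sum_k(\|\bar D_k\|^2+\|\bar B_k\|^2)$. The mean of this quantity is at most $Cs^{2\alpha}/\ell$. The bilinear part is a sum of at most $C\ell b$ uncorrelated terms $\langle\zeta,\zeta'\rangle$, with coefficients bounded by $2/(\ell b)$. Its variance is at most $Cn/(\ell b)$. \cqfd

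Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathsf H$ dominates total variation and that $\mathsf H^2$ is subadditive over products. For Poisson processes with intensities $\mu$ and $\mu'$, we have $\mathsf H^2\le\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

\begin{lemma}\label{l5}
Let $\mu$ be a measure of total mass $\Lambda$. Let $f,g$ have $\mu$-integral zero and be bounded by $\beta\le1/2$, with $\Lambda\beta^2\le C_1$. Let $\mathbb Q_f$ be the equal mixture of the Poisson laws with intensities $(1+f)\mu$ and $(1-f)\mu$. Then, for a constant $C_2$ depending only on $C_1$,
\[
\mathsf H^2(\mathbb Q_f,\mathbb Q_g)\le C_2\Lambda\beta^2\int(f-g)^2d\mu .
\]
\end{lemma}
\paragraph{Proof} Under the Poisson law with intensity $\mu$, let $\nu$ be the number of points. Put $\tau=(1-\beta^2)^{-1/2}$. The density of $\mathbb Q_f$ is $D_f=\frac12\prod(1+f)+\frac12\prod(1-f)$, with products over the points. The arithmetic--geometric mean inequality gives $D_f\ge\tau^{-\nu}$. Moreover $\E(\tau^\nu D_fD_g)=e^{(\tau-1)\Lambda}\cosh(\tau\int fg\,d\mu)$. Hence
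\[
\mathsf H^2\le\E\left(\tau^\nu(D_f-D_g)^2\right)
=e^{(\tau-1)\Lambda}\sum_{k\ge1}\frac{\tau^{2k}}{(2k)!}\int(f^{\otimes2k}-g^{\otimes2k})^2d\mu^{\otimes2k}.
\]
By telescoping, the last integral is at most $4k^2(\Lambda\beta^2)^{2k-1}\int(f-g)^2d\mu$. Since $\tau-1\le\beta^2$, the result follows. \cqfd

\paragraph{Proof of Theorem \ref{th2}(i)} Consider a level $\eta=\lambda m\rho$ and an integer $z$ with $\eta<|z|\le4\eta$. By Lemmas \ref{l3} and \ref{l4} and Chebyshev's inequality, $\Psi(r_0+z)$ fails to have the sign of $z$ with probability at most
\[
C\left(\frac\ell{\eta^2}+\frac{b^2}{\eta^2\ell s^{2\alpha}}+\frac{nb}{\eta^2\ell s^{4\alpha}}\right).
\]
Write $s=\sigma s_*$, so that $1\le\sigma\le C\lambda$. By (\ref{rel}) and the definition of $\ell$, the three terms are bounded, up to constants, by
\[
\frac{1+\sigma s_*/L}{\lambda^2},\qquad\frac{\sigma^{2-2\alpha}Ns_*^{2\alpha+1}}{\lambda^2},\qquad\frac{\sigma^{1-4\alpha}}{\lambda^2}.
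\]
Each of these is at most $C\lambda^{-\alpha}$. At this level the algorithm visits only multiples of $\eta$, and at most six of them satisfy $\eta<|r-r_0|\le4\eta$. Conditioning on $r_0$, we see that all these signs are correct except with probability $C\lambda^{-\alpha}$.

Now fix $\lambda\ge1$. Summing a geometric series, the signs are correct at all levels $\eta\ge\lambda m\rho$ except with probability $C\lambda^{-\alpha}$. Since $r_1-r_0=O_P(\sqrt m)$, the first level starts with $|r-r_0|\le4\eta$, with probability tending to one. A move from a distance greater than $\eta$ reduces the distance by $\eta$. A move from a distance at most $\eta$ leaves it at most $2\eta$. So a level that starts within $4\eta$ ends within $2\eta$, which is the starting condition of the next level.

The last of these levels has $\eta<2\lambda m\rho$, and the later moves total at most $2\eta$. The final rank therefore satisfies $|r-r_0|\le8\lambda m\rho$. As $m\rho\to\infty$, all points with such ranks lie within $9\lambda\rho$ of $u_0$, with probability tending to one. Rescaling $\lambda$ gives (i). \cqfd

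\paragraph{Proof of Theorem \ref{th2}(ii)} We take $\mathcal X=\mathcal Y=(0,1)$ and $x=1/2$, and we compare two priors.

\emph{The densities.} Let $\omega$ be a smooth function supported in $[1/4,3/4]$, with integral $0$, maximum $1$ and minimum $-1$. Choose an integer $Q$ so large that
\[
\|\omega'\|_\infty\sum_{l\ge1}Q^{-l(1-\alpha)}+4\sum_{l\ge1}Q^{-l\alpha}\le1 .
\]
For independent uniform signs $\zeta_{jk}$ define
\begin{equation}\label{q}
q=\sum_{j\ge1}q_j,\qquad q_j(u)=Q^{-j\alpha}\sum_{k=0}^{Q^j-1}\zeta_{jk}\,\omega(Q^ju-k).
\end{equation}
Then $\sum_j|q_j|\le1/4$. Splitting the sum at the scale $|u-v|$ gives $|q(u)-q(v)|\le C(\alpha)|u-v|^\alpha$. Call the intervals $[kQ^{-j},(k+1)Q^{-j})$ the cells of size $s=Q^{-j}$. Between the maximum and the minimum point of the bump in such a cell, $q_j$ changes by $2s^\alpha$. By the choice of $Q$, the other levels together change by at most $s^\alpha$.

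Group the dates in pairs. Give each pair the densities $1+q$ and $1-q$, with independent copies of $q$, and give an unpaired date the density $1$. Every interval $I$ contains a cell of size at least $|I|/(2Q)$. So these $p_t$ satisfy Assumption 3 for all signs, provided $K\ge K_0(\alpha)$.

\emph{The links.} Let $\varphi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $0<\epsilon\le1/4$ put
\[
\delta=\epsilon\rho,\qquad\gamma(u)=u+\delta\varphi\left((u-1/2)/L\right).
\]
By (\ref{rel}), $\gamma$ is a diffeomorphism of $[0,1]$ for large $N$, and $\gamma'\to1$ uniformly. Under both priors $G_t=P_t$. Under the first $F_t=P_t$, and under the second $F_t=P_t\circ\gamma$. The corresponding errors are $h^*(x)-1/2$ and $\gamma(h^*(x))-1/2$. They cannot both be smaller than $\delta/2$ in absolute value. It therefore suffices to show that the two mixture laws of the data are within $1/2$ in total variation.

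Replace each sample by a Poisson process with intensity $2N$ times its density. The original data can be drawn from these processes except with probability $2ne^{-cN}\to0$. Next, remove the factor $\gamma'$ from the intensities $2N(p_t\circ\gamma)\gamma'$. Given the signs, this costs
\[
\mathsf H^2\le CnN\delta^2/L=C\epsilon^2 .
\]

\emph{One scale at a time.} In the intensities of $X$, replace $q_j\circ\gamma$ by $q_j$ for $j=1,2,\dots$ in turn, in all pairs at once. The series (\ref{q}) converges uniformly, so the resulting laws converge in total variation to the first mixture. To bound step $j$, with $s=Q^{-j}$, condition on the signs of all other levels. The bounds below are uniform in these signs. We use
\[
\int(q_j\circ\gamma-q_j)^2\le CL\delta^2s^{2\alpha-2}.
\]

If $s\ge s_c$, condition also on the signs of level $j$. By (\ref{rel}) and $(s_c/s_*)^{4\alpha-1}\le1$,
\begin{equation}\label{h1}
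\mathsf H^2\le CnNL\delta^2s^{2\alpha-2}\le C\epsilon^2(s_c/s)^{2-2\alpha}.
\end{equation}

If $4\delta\le s<s_c$, each bump stays inside its cell after composition with $\gamma$. The data then split into independent blocks, one for each cell and each pair of dates. A block consists of four processes and depends on one sign. Apply Lemma \ref{l5}, with $\mu$ the intensity of the block when level $j$ is omitted. We have $\Lambda\le CNs$ and may take $\beta=4s^\alpha/3\le1/3$, so $\Lambda\beta^2\le CNs^{2\alpha+1}\le C$. The perturbations have integral zero, because they are opposite at the two dates of the pair. Summing over the blocks,
\begin{equation}\label{h2}
\mathsf H^2\le CNs^{2\alpha+1}\cdot nNL\delta^2s^{2\alpha-2}=C\epsilon^2(s/s_*)^{4\alpha-1}.
\end{equation}

If $s<4\delta$, at most $CL/s$ cells meet $[1/2-2L,1/2+2L]$, and $\gamma$ is the identity on the others. Compare each of the two laws with the law in which the level-$j$ bumps of these cells are deleted from both panels. For the law involving $q_j\circ\gamma$, a block consists of a cell for $Y$ and its preimage under $\gamma$ for $X$. Lemma \ref{l5} with $g=0$ gives
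\begin{equation}\label{h3}
\mathsf H^2\le C\,\frac{nL}s\,(Ns^{2\alpha+1})^2=C(s/\rho)^2(s/s_*)^{4\alpha-1}.
\end{equation}

Finally, sum the square roots of (\ref{h1})--(\ref{h3}) over $s=Q^{-j}$. For $\alpha\ne1/4$ the three sums are geometric. The total is at most $C\epsilon$ if $\alpha>1/4$, and at most $C\epsilon^{2\alpha+1/2}$ if $\alpha<1/4$. A small constant $\epsilon$ then suffices. For $\alpha=1/4$ the total is at most $C\epsilon\log(nN/\epsilon)$, and we take $\epsilon=c/\log(nN)$. \cqfd

\section{Examples}

\paragraph{Proportional hazards.} Let $G_t$ be exponential with rate $\lambda_t$ and density $g_t$, and let $\bar g=n^{-1}\sum_tg_t$. Substitute $\xi\circ\bar G=\bar g\chi$ in (\ref{en}). Integration by parts gives
\[
\mathcal E(\xi)=\frac1n\sum_t\int g_t(\chi'-\lambda_t\chi)^2=\int\bar g\chi'^2 .
\]
Since $\int_x^\infty dy/\bar g(y)=\infty$, we find $\Gamma(u_0)=\bar g(x)^2\int_0^xdy/\bar g(y)$. By invariance, this gives the bound whenever the $G_t$ happen to have proportional hazards.

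\paragraph{Oscillating density ratios.} Let $n=2$ and $p_{1,2}(u)=1\pm\cos(\vartheta u)$, with $\vartheta=2\pi k$ for an integer $k\ge1$. Then $\Omega=(0,1)$ and $V=\vartheta^2$, so
\[
\Gamma(u)=\frac{\sinh(\vartheta u)\sinh(\vartheta(1-u))}{\vartheta\sinh\vartheta}.
\]
This is the variance of an Ornstein--Uhlenbeck bridge, which replaces the usual Brownian bridge. At $u_0=1/2$ the asymptotic variances are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&$k=1$&$k=2$&$k=5$\\ \hline
Pooled estimator&0.250&0.250&0.250\\
Best average of the $\widehat h_t(x)$&0.125&0.125&0.125\\
Efficient estimator $\widehat h$&0.079&0.040&0.016\\ \hline
\end{tabular}
\end{center}
The gain is therefore unbounded even for two dates and analytic densities.

\section{Concluding remarks}

The accuracy with which a constant link can be estimated depends on how the distributions differ between dates. Smooth density ratios reduce the variance to the Green function $\Gamma$. Rough ones improve the rate, and two dates suffice for this.

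Several questions remain. The bounds of Theorem \ref{th2} differ by a logarithm at the single exponent $\alpha=1/4$. The alignment estimator uses $\alpha$ and $K$, and its constants are chosen for the proof, so a data-driven version is needed for applications. Under serial dependence with fixed $n$ the rates are unchanged, but the efficient variance may depend on the joint law of the trajectories, and we have not computed it.

\end{document}
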